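\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\iv}[3]{\put(#1,#2){\begin{picture}(0,0)%
\put(0,0){\line(1,0){1}}%
\put(0,-0.07){\line(0,1){0.14}}\put(1,-0.07){\line(0,1){0.14}}%
\put(0.5,0.17){\makebox(0,0){\scriptsize #3}}\end{picture}}}

\begin{document}

\title{A short proof of the tight bound for the Kierstead-Trotter algorithm on unit intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Araki and Kobayashi (IEICE Transactions on Fundamentals E99-A, 2016) showed that the Kierstead-Trotter algorithm uses exactly $3\omega-3$ colors in the worst case on unit interval graphs with clique number $\omega\ge2$.
We give a short, self-contained proof.
The upper bound comes from one count of endpoints, valid on every level of the algorithm.
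The matching instance has four intervals per level, so $4\omega$ intervals in all, where the original has quadratically many.
\end{abstract}

\section{Introduction}

Online interval coloring is a basic model for assigning resources to requests that arrive over time.
Intervals on the real line are presented one at a time.
Each must at once receive a permanent color, different from those of the earlier intervals that it meets, and the aim is to use few colors.
The benchmark is the clique number $\omega(G)$ of the intersection graph $G$, since this many colors are necessary and sufficient offline.
In online \emph{unit} interval coloring, every interval has length one.

\medskip
{\bf Previous Results and Our Results.}~
The algorithm of Kierstead and Trotter~\cite{KT} sorts the intervals into levels and runs {\sc First-Fit} on each level.
It uses at most $3\omega(G)-2$ colors, and for arbitrary lengths no deterministic online algorithm has a better guarantee.
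Araki and Kobayashi~\cite{AK} showed that its worst case on unit intervals is exactly $3\omega(G)-3$.
Here one must assume $\omega(G)\ge2$, as one color is used when $\omega(G)=1$.
Their proof is the only one we know of.
For the upper bound, they quote the analysis in~\cite{KT} and add a separate argument for level two.
For the lower bound, they stack shifted rows of overlapping intervals.
The points that force a row to its level move from row to row, each row is shorter than the one before, and a separate gadget supplies the second color of level two.
This takes $(k^2+5k+2)/2$ intervals for clique number $k\ge3$.

We prove both bounds directly from the definition of the algorithm.
The main simplification is in the lower bound.
We use \emph{the same four points} to force all levels above two, and we let consecutive intervals of a row share just one point.
The rows then need not shrink, and the clique number is found by comparing fractional parts.
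The instance has $4k$ intervals and works for every $k\ge2$.
In the upper bound, a single count replaces both the quoted result and the separate argument for level two.

Several ingredients come from earlier work.
That an interval has at most two neighbors on its own level is due to Kierstead and Trotter, and our count refines the standard proof of this fact; see \cite[Lemma~6]{RKN} for a version of that proof for a variant of the algorithm.
From~\cite{AK} we take the use of endpoints on level two, and the idea of shifted rows ordered so that {\sc First-Fit} spends three colors on a path.

\medskip
{\bf Related Results.}~
On unit intervals, {\sc First-Fit} alone uses $2\omega(G)-1$ colors in the worst case~\cite{CS,EL}, which beats $3\omega(G)-3$ when $\omega(G)\ge3$.
For arbitrary deterministic online algorithms on unit intervals, Epstein and Levy~\cite{EL} proved a lower bound of $\lfloor 3\omega(G)/2\rfloor$.
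Bir\'o and Curbelo~\cite{BC} raised it to $\lceil 3\omega(G)/2\rceil$ for $\omega(G)\ge2$, and a recent preprint of Curbelo~\cite{C} gives $\lfloor(8\omega(G)+1)/5\rfloor$.

\section{Kierstead-Trotter algorithm}

The algorithm gives each arriving interval $v$ a permanent \emph{level}.
Call an integer $j\ge1$ \emph{admissible} for $v$ if, in the graph formed by $v$ and the earlier intervals of level at most $j$, every clique containing $v$ has size at most $j$.
Pairwise intersecting intervals have a common point, so $j$ is admissible exactly when
\begin{equation}\label{eq:adm}
\text{each point of $v$ lies in fewer than $j$ earlier intervals of level at most $j$.}
\end{equation}
Every level has its own ordered palette, and the palettes are disjoint.

\medskip
\noindent\rule{\textwidth}{0.5mm}\\
{\bf Kierstead-Trotter algorithm} (on the arrival of $v$)\\[-2mm]
\rule{\textwidth}{0.1mm}\\
{\bf Step 1:} Let the level of $v$ be the least integer admissible for $v$.\\
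{\bf Step 2} ({\sc First-Fit}){\bf :} Give $v$ the first color in the palette of its level that is not on an earlier interval meeting $v$.\\[-2mm]
\rule{\textwidth}{0.1mm}
\medskip

Since $\omega(G)$ is always admissible, no level exceeds $\omega(G)$.

We take the intervals to be closed.
This choice is immaterial, because the algorithm depends only on $G$ and the order of arrival.
Indeed, multiplying all left endpoints by a factor slightly below $1$ turns a finite representation by closed unit intervals into one by open (or left-closed, right-open) unit intervals, and a factor slightly above $1$ does the reverse.

\section{Analysis}

We begin with the upper bound.
Note that a unit interval that meets a unit interval $v$ contains an endpoint of $v$.

\begin{lemma}\label{lem:deg}
In any sequence of unit intervals, an interval $v$ of level $j$ meets at most $\min\{j-1,2\}$ other intervals of level $j$.
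\end{lemma}

\begin{proof}
Call a point of $v$ a \emph{witness} of $v$ if it lies in at least $j-1$ intervals that precede $v$ and have level less than $j$.
Every interval has a witness: for $j=1$ all its points qualify, and for $j\ge2$ this says that $j-1$ is not admissible.

A witness $p$ of $v$ lies in no other interval $u$ of level $j$.
Otherwise, when the later of $u$ and $v$ arrived, $p$ already lay in $j$ intervals of level at most $j$, contrary to~\eqref{eq:adm}.
It follows that no three intervals of level $j$ share a point, since the outer two would cover the middle one, including its witness.

Thus an endpoint of $v$ lies in at most one other interval of level $j$, and in none if it is a witness.
So the number of other intervals of level $j$ meeting $v$ is at most the number of endpoints of $v$ that are not witnesses.
This number is at most two, and it is zero for $j=1$.
For $j=2$ it is at most one, because $v$ meets an earlier interval of level one, and that interval contains an endpoint of $v$.
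\end{proof}

\begin{theorem}[\cite{AK}]\label{thm:upper}
On a unit interval graph $G$ with $\omega(G)\ge2$, presented in any order, the Kierstead-Trotter algorithm uses at most $3\omega(G)-3$ colors.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:deg}, {\sc First-Fit} uses at most $\min\{j,3\}$ colors on level $j$.
The sum over $1\le j\le\omega(G)$ is $3\omega(G)-3$.
\end{proof}

We now show that the bound is attained.

\begin{theorem}\label{thm:lower}
For every $k\ge2$, there is a sequence of $4k$ unit intervals with clique number $k$ on which the Kierstead-Trotter algorithm uses exactly $3k-3$ colors.
\end{theorem}

\begin{proof}
Present $k$ rounds of four intervals, with the following left endpoints in the order listed (see Figure~\ref{fig}):
\[
\begin{array}{lcccc}
\text{round }1: & 0, & 2, & 4, & 7;\\[2pt]
\text{round }2: & 1, & 3, & 5, & 6;\\[2pt]
\text{round }j\ (3\le j\le k):\quad & \frac1j, & 3+\frac1j, & 1+\frac1j, & 2+\frac1j.
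\end{array}
\]

\emph{Cliques.}
Rounds 1 and 2 together form one row of intervals laid end to end, and each later round forms another such row.
A row covers each point at most once, except for its joints, which it covers twice.
No two rows share a joint, as their joints have the distinct fractional parts $0,\frac13,\frac14,\dots$.
For $j\ge2$, the first $j$ rounds form $j-1$ rows, so
\begin{equation}\label{eq:depth}
\text{no point lies in more than $j$ intervals of the first $j$ rounds.}
\end{equation}
This also holds for $j=1$, since the intervals of round 1 are disjoint.
Every round covers the points $1,2,3,4$, so the clique number is exactly $k$.

\emph{Levels.}
We show by induction on $j$ that each interval $v$ of round $j$ gets level $j$.
By~\eqref{eq:depth}, $j$ is admissible for $v$.
If $j\ge2$, then $v$ contains a point covered by every earlier round: one of $1,3,5,7$ if $j=2$, and one of $1,2,3,4$ if $j\ge3$.
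This point lies in earlier intervals of all the levels $1,\dots,j-1$, so no smaller integer is admissible.

\emph{Colors.}
Number each palette $1,2,\dots$.
In order of arrival, {\sc First-Fit} assigns the colors $1,1,1,1$ in round 1, the colors $1,1,1,2$ in round 2, and the colors $1,1,2,3$ in every later round.
The palettes are disjoint, so the total is $1+2+3(k-2)=3k-3$.
\end{proof}

\begin{figure}[ht]
\centering
\setlength{\unitlength}{1.2cm}
\begin{picture}(9.6,2.9)(-1.5,-0.6)
\put(-1.5,-0.07){\small round 1}
\put(-1.5,0.53){\small round 2}
\put(-1.5,1.13){\small round 3}
\put(-1.5,1.73){\small round 4}
\iv{0}{0}{1}\iv{2}{0}{1}\iv{4}{0}{1}\iv{7}{0}{1}
\iv{1}{0.6}{1}\iv{3}{0.6}{1}\iv{5}{0.6}{1}\iv{6}{0.6}{2}
\iv{0.333}{1.2}{1}\iv{1.333}{1.2}{2}\iv{2.333}{1.2}{3}\iv{3.333}{1.2}{1}
\iv{0.25}{1.8}{1}\iv{1.25}{1.8}{2}\iv{2.25}{1.8}{3}\iv{3.25}{1.8}{1}
\multiput(1,-0.2)(0,0.1){24}{\makebox(0,0){\tiny .}}
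\multiput(2,-0.2)(0,0.1){24}{\makebox(0,0){\tiny .}}
\multiput(3,-0.2)(0,0.1){24}{\makebox(0,0){\tiny .}}
\multiput(4,-0.2)(0,0.1){24}{\makebox(0,0){\tiny .}}
\put(1,-0.45){\makebox(0,0){\small $1$}}
\put(2,-0.45){\makebox(0,0){\small $2$}}
\put(3,-0.45){\makebox(0,0){\small $3$}}
\put(4,-0.45){\makebox(0,0){\small $4$}}
\end{picture}
\caption{The instance for $k=4$. Each interval is labeled with its color in the palette of its level. The dotted lines mark the points $1,2,3,4$.}
\label{fig}
\end{figure}

\begin{thebibliography}{9}

\bibitem{AK}
T.~Araki and K.~M.~Kobayashi,
``A tight analysis of Kierstead-Trotter algorithm for online unit interval coloring,''
\emph{IEICE Transactions on Fundamentals}, Vol.~E99-A, 2016,
doi:10.1587/transfun.E99.A.1885; arXiv:1609.09031.

\bibitem{BC}
C.~Bir\'o and I.~R.~Curbelo,
``Improved lower bound on the on-line chain partitioning of semi-orders with representation,''
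\emph{Discrete Mathematics}, Vol.~346, No.~12, 113656, 2023.

\bibitem{CS}
M.~Chrobak and M.~\'Slusarek,
``On some packing problem related to dynamic storage allocation,''
\emph{RAIRO Informatique Th\'eorique et Applications}, Vol.~22, No.~4, pp.~487--499, 1988.

\bibitem{C}
I.~R.~Curbelo,
``An improved asymptotic lower bound for online unit interval coloring,''
preprint, arXiv:2612.41520.

\bibitem{EL}
L.~Epstein and M.~Levy,
``Online interval coloring and variants,''
in Proc.\ of ICALP 2005, LNCS~3580, pp.~602--613, 2005.

\bibitem{KT}
H.~A.~Kierstead and W.~T.~Trotter,
``An extremal problem in recursive combinatorics,''
\emph{Congressus Numerantium}, Vol.~33, pp.~143--153, 1981.

\bibitem{RKN}
Girish Raguvir J, M.~J.~Kashyop and N.~S.~Narayanaswamy,
``Dynamic data structures for interval coloring,''
arXiv:1904.00692; preliminary version in Proc.\ of COCOON 2019, pp.~478--489.

\end{thebibliography}

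\end{document}
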